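# Sharp Preview Thresholds for Exact Tracking Through Free Fall with Application to Rate-Limited Multirotor UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far ahead a multirotor must see its reference in order to track it exactly and robustly through free fall. The thrust may take any nonnegative value, the turn rate is at most $\Omega$, and no limit is prescribed on the vehicle's angular acceleration. A reference is *flyable* if it can be followed with turn rate at most $\Omega_\star<\Omega$ and angular acceleration at most $M_\star$. The critical preview is $\pi/\Omega$ when only the translational motion is previewed. It is $(\pi/2+\arcsin(\Omega_\star/\Omega))/\Omega$ when the reference attitude is also previewed. Below the threshold, for large enough $M_\star$, every deterministic controller leaves a persistent error on some flyable reference, and this error does not shrink with the disturbance. Above it, for every $M_\star$, a controller makes the translational error exponentially input-to-state stable after an initial slew. With preview above $\pi/\Omega$, the controller accepts every reference, and its undisturbed ultimate error is at most a constant times the distance to the flyable references. The design extends to Lipschitz outer-loop systems with a constant actuation matrix and a sufficiently slow baseline controller.

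**Index Terms.** Aerospace control, input-to-state stability, preview control, quadrotors, underactuated vehicles.

## I. Introduction

A multirotor unmanned aerial vehicle (UAV) pushes along one body axis and must rotate to push in any other direction. When the commanded motion is free fall, the commanded thrust vanishes and no longer determines an attitude. Most nonlinear tracking controllers exclude this singularity [3]–[5], and the modification in [6] retains only ultimate boundedness there.

Willebeek-LeMair and Woolsey [1], [2] studied the singularity for general vehicles with a gimbaled unidirectional actuator. They exhibited a smooth reference that no such vehicle can reproduce. They then designed a *practical complete tracking* controller, which follows every smooth reference up to a nonzero ultimate bound. Their model has no turn-rate limit, and they leave input-to-state practical stability for future work.

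Their counterexample does not explain why an error should remain on references that the vehicle *can* fly. With a limited turn rate, there is a real conflict. To correct even a tiny error during free fall, the vehicle may have to turn through a large angle. It must also be pointing correctly when the reference thrust resumes. This paper shows that the conflict is resolved by previewing the reference, and that for the multirotor the critical previews are

$$
h_{\rm out}=\frac{\pi}{\Omega},\qquad
h_{\rm att}=\frac1\Omega\Big(\frac\pi2+\arcsin\frac{\Omega_\star}{\Omega}\Big). \tag{1}
$$

The first applies when only the outer-loop reference is previewed. The second applies when a reference attitude is previewed as well. Table I compares the guarantees.

**Table I. Guarantees on flyable references that include free fall.**

| Paper(s) | Preview | Guarantee |
|---|---|---|
| [3]–[5] | None | Free fall excluded |
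| [6] | None | Ultimate boundedness |
| [1], [2] | None | Adjustable nonzero error, unlimited turn rate |
| This work | Below (1) | No controller is both exact and robust |
| This work | Above (1) | Exponential input-to-state stability, limited turn rate |

There are three contributions. First, below (1), an error floor is proved for all deterministic controllers, including discontinuous and hybrid ones. Second, above (1), a controller is constructed that gives input-to-state stability (ISS) with a linear gain and no practical offset. Third, with preview above $h_{\rm out}$, the controller accepts every reference. Its ultimate error is within a constant factor of that of any slightly slower vehicle with bounded angular acceleration, even one that knows the entire future.

The setting is narrower than that of [1] in some respects. The thrust can be reduced to zero, the actuation matrix is constant, the baseline controller must be slow enough, and yaw is not regulated.

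The closest impossibility result is that of Lizárraga [7], who gives conditions under which no sufficiently regular feedback stabilizes every feasible trajectory. Practical stabilization [8] is the usual response. The obstruction here concerns information and needs no regularity. Predictive tracking controllers such as [9] use preview, but they assume local stabilizability conditions that fail in free fall. Vehicles with several thrusters can avoid zero thrust through opposing forces [10], an option that a single actuator lacks.

Three ideas are borrowed. The maneuver in Lemma 2 resembles the solution of the "lady in the lake" game [11]. Comparison with a slower clairvoyant competitor comes from online scheduling [12]. The loop is closed by a small-gain argument [13].

Section II formulates the problem and proves the lower bounds. Section III constructs the controller, Section IV applies it to multirotors, and Section V concludes.

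Throughout, $\|\cdot\|$ is the Euclidean norm and $d$ is the angle between points of $\mathbb S^2$. For a unit vector $p$, *polar coordinates about $-p$* are the angle from $-p$ and a longitude. The *impulse norm* of a function $a$ on a bounded interval $I$ is

$$
\|a\|_I=\sup_{s,t\in I}\Big\|\int_s^t a\Big\| .
$$

The letter $C$ denotes constants that may change from line to line. They depend on the system and design parameters, but never on the reference, the disturbance, or the initial state.

## II. Problem Formulation

The vehicle consists of an outer-loop system and a gimbal:

$$
\dot x=f(t,x)+G\lambda u_1+w,\qquad
\dot R=R\hat\omega,\qquad \lambda=R\mathrm e_3,\qquad \dot\omega=u_2, \tag{2}
$$

$$
u_1\ge0,\qquad \|\omega\|\le\Omega. \tag{3}
$$

Here $x\in\mathbb R^n$, $R\in SO(3)$, and $\hat\omega$ is the cross-product matrix of $\omega$. The drift $f$ is continuous and is globally Lipschitz in $x$, uniformly in $t$. The matrix $G\in\mathbb R^{n\times3}$ has rank three. The inputs and the disturbance $w$ are measurable and locally bounded. The thrust is $a=\lambda u_1$. The *multirotor* is the case

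$$
x=(\mathrm x,\mathrm v),\qquad f=(\mathrm v,\,g\mathrm e_3),\qquad Ga=(0,a). \tag{4}
$$

A *reference* is a solution of $\dot x^\star=f(t,x^\star)+Ga^\star$ for any measurable, locally bounded $a^\star:[0,\infty)\to\mathbb R^3$. The tracking error is $e=x-x^\star$.

Fix $\Omega_\star\in(0,\Omega)$ and $M_\star>0$. A gimbal motion is *slow* if $\|\omega\|\le\Omega_\star$ and $\|\dot\omega\|\le M_\star$. A *plan* is a pair $(u,\lambda)$, where $u\geq0$ is measurable and locally bounded and $\lambda$ is the thrust direction of a slow motion. A reference is *flyable* if $a^\star=u^\star\lambda^\star$ for some plan on $[0,\infty)$.

**Definition 1.** A *controller with output preview $h$* is a deterministic rule that assigns a solution of (2), (3) on $[0,\infty)$ to each initial state, disturbance, and reference. References that agree on $[0,t+h]$ must produce solutions that agree on $[0,t]$. A *controller with attitude preview $h$* is defined likewise, except that the reference is flyable and includes a slow motion $R^\star$ that flies it.

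This definition allows a controller to know the disturbance, which strengthens the lower bounds. The controller of Section III uses only the measured state and the preview.

As in [1], the design starts from a baseline controller for unconstrained thrust. Given a starting time $t_{\rm s}$ and a rate $\sigma>0$, write

$$
[z]_t=\sup_{t_{\rm s}\le s\le t}\exp(-\sigma(t-s))\,\|z(s)\|,
\qquad E_0(t)=\exp(-\sigma(t-t_{\rm s}))\,\|e(t_{\rm s})\|.
$$

**Assumption 1.** There are a continuous feedback $\kappa(t,e)$, which may depend on the reference up to time $t$, and constants $C,\sigma,B>0$ with the following property. For every reference and every $t_{\rm s}\geq 0$, if $a=a^\star+\kappa(t,e)+\dot z$ and $z(t_{\rm s})=0$, then

$$
\|e(t)\|\le C\big(E_0(t)+[w]_t+[z]_t\big),\qquad
\|\kappa(t,e(t))\|\le C\big(E_0(t)+[w]_t\big)+B[z]_t. \tag{5}
$$

The constant $B$ is called the *bandwidth* of the baseline controller.

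**Remark 1.** Suppose that $\kappa$ is uniformly globally Lipschitz in $e$ and makes $e=0$ globally exponentially stable, uniformly in the reference. Then $e-Gz$ obeys the stable error equation with a perturbation of size at most $C\|z\|+\|w\|$. The standard perturbation estimate [14] gives (5) for some $B$. Also, (5) remains true when $\sigma$ is decreased.

The lower bounds and the design both rest on one observation: two thrust histories with nearly equal impulses can point in different directions only while both are weak.

**Lemma 1.** Let $a=u\lambda$ and $a'=u'\lambda'$ on an interval $I$, where $u,u'\ge0$ and the unit vectors $\lambda,\lambda'$ have speed at most $\Omega$. Then

$$
\int_I(u+u')(1-\lambda\cdot\lambda')\le C\|a-a'\|_I,\qquad
\|u-u'\|_I\le C\|a-a'\|_I, \tag{6}
$$

where $C$ depends only on $\Omega$ and an upper bound for the length $|I|$.

*Proof.* For a Lipschitz multiplier $\Psi$, integration by parts gives

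$$
\|\Psi a\|_I\le\big(\sup\|\Psi\|+|I|\operatorname{Lip}\Psi\big)\|a\|_I. \tag{7}
$$

The first bound follows from $(a-a')\cdot(\lambda-\lambda')=(u+u')(1-\lambda\cdot\lambda')$. The second then follows from $u-u'=(a-a')\cdot\lambda-u'(1-\lambda\cdot\lambda')$. ∎

Integrating the error equation and applying a left inverse of $G$ also gives, on intervals of bounded length,

$$
\|a-a^\star\|_I\le C\big(\sup\nolimits_I\|e\|+\sup\nolimits_I\|w\|\big). \tag{8}
$$

In the next two proofs, $b:\mathbb R\to[0,1]$ is a smooth pulse supported in $[0,\tau]$ with integral $\tau/2$.

**Theorem 1.** Let $h<h_{\rm out}$ and $w\equiv0$. There is $\Delta>0$ such that, for every controller with output preview $h$ and every initial state, some flyable reference with smooth thrust $\|a^\star\|\le1$ gives $\limsup_{t\to\infty}\|e(t)\|\ge\Delta$.

*Proof.* Choose $\tau>0$ with $\theta_0=\pi-\Omega(h+\tau)>0$. Choose $P>h+\tau$ so large that a slow rest-to-rest motion can join any two directions in time $P-\tau$. Set $x^\star(0)=x(0)$ and

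$$
a^\star(t)=-\sum_{j\ge1}b(t-jP-h)\,\lambda(jP).
$$

The terms of index $j$ and higher vanish on $[0,jP+h]$. Hence $\lambda(jP)$ is determined by the earlier terms, and the reference is well defined by induction. The sum and all its partial sums are flyable, because the reference gimbal can turn between pulses.

During the $j$th pulse, $\lambda^\star=-\lambda(jP)$, so (3) gives $d(\lambda,\lambda^\star)\ge\theta_0$. By (6) and (8), on the interval of that pulse,

$$
\tfrac\tau2(1-\cos\theta_0)\le C\big(\sup\|e\|+\sup\|w\|\big). \tag{9}
$$

Since $w\equiv0$ and there are infinitely many pulses, the claim follows. ∎

A previewed attitude tells the vehicle where to point, so this argument no longer applies. The vehicle must nevertheless leave that attitude to correct errors.

**Theorem 2.** For the multirotor, let $h<h_{\rm att}$. There are $M_0,\Delta,\epsilon_0>0$ such that the following hold for every $M_\star\ge M_0$, every controller with attitude preview $h$, every unit vector $p$, and every $\epsilon\in(0,\epsilon_0)$.

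1. If $w\equiv(0,-\epsilon p)$, then from every initial state some flyable reference gives $\limsup_{t\to\infty}\|e(t)\|\ge\Delta$.
2. If $w\equiv0$, then for some flyable reference, with the gimbal initially in its reference state and $e(0)=(0,-\epsilon p)$, either $\sup\|e\|\ge\Delta$ or $e$ does not tend to zero.

These references are smooth and have $\|a^\star\|\le1$.

*Proof.* Choose $\varrho\in(0,\Omega_\star/\Omega)$ with $\pi/2+\arcsin\varrho>\Omega h$. In polar coordinates about $-p$, define the smooth map

$$
F(\theta,\phi)=\big(\arcsin(\varrho\sin\theta),\ \phi+\pi\big).
$$

It stretches parallels by the factor $\varrho$ and meridians by $\varrho|\cos\theta|/\sqrt{1-\varrho^2\sin^2\theta}\le\varrho$. Thus $F$ is $\varrho$-Lipschitz. Moreover,

$$
d(\lambda,F(\lambda))=\theta+\arcsin(\varrho\sin\theta). \tag{10}
$$

This increases with $\theta$ and equals $\pi/2+\arcsin\varrho$ on the circle $p\cdot\lambda=0$.

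Extend the vehicle's direction by $\lambda(t)=\lambda(0)$ for $t<0$. For small $\tau$, let $\mathcal J=\{j\ge0:\ p\cdot\lambda(j\tau)\ge-\Omega\tau\}$ and define

$$
Y(t)=\frac2\tau\int_0^\tau b(s)F\big(\lambda(t-h-\tau-s)\big)\,ds,\qquad \lambda^\star=\frac{Y}{\|Y\|},
$$

$$
u^\star(t)=\sum_{j\in\mathcal J}b\big(t-h-(j+1)\tau\big).
$$

Let $R^\star$ have thrust direction $\lambda^\star$ and inertial angular velocity $\lambda^\star\times\dot\lambda^\star$. Since $\|\dot Y\|\le\varrho\Omega$ and $\|Y\|\ge1-\Omega\tau$, its rate is at most $\Omega_\star$ for small $\tau$. Differentiating the kernel bounds its angular acceleration by a constant $M_0$ that is independent of the controller. These formulas therefore give a smooth flyable reference for any history $\lambda$ of speed at most $\Omega$.

The vehicle's history on $[0,j\tau]$ determines the reference on $[0,h+(j+1)\tau]$. This in turn determines the vehicle's history on $[0,(j+1)\tau]$. Induction thus defines one reference for all time.

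During a pulse with index $j\in\mathcal J$,

$$
\|Y(t)-F(\lambda(j\tau))\|\le\Omega\tau,\qquad d(\lambda(t),\lambda(j\tau))\le\Omega(h+2\tau).
$$

By (10), $d(\lambda(t),\lambda^\star(t))\ge\pi/2+\arcsin\varrho-\Omega h-O(\tau)$. Fix $\tau$ so small that this is at least some $\theta_0>0$. Then (9) holds, so $\|e\|$ reaches a fixed $\Delta>0$ during every pulse when $\epsilon$ is small.

For the first claim, it remains to treat finite $\mathcal J$. In that case $u^\star=0$ and $p\cdot\lambda<0$ for all large times. Then $p\cdot(\dot{\mathrm v}-\dot{\mathrm v}^\star)\le-\epsilon$, and the error diverges.

For the second claim, start the gimbal at rest with $\lambda(0)=-p$. Since $F(-p)=-p$, we may take $R^\star(0)=R(0)$, and the reference gimbal also starts at rest. If $\mathcal J$ is nonempty, the error reaches $\Delta$. Otherwise $p\cdot(\mathrm v-\mathrm v^\star)\le-\epsilon$ for all time. ∎

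The control objective is to obtain exact and robust tracking with any preview above (1).

## III. Controller Design

Assume either output preview $h>h_{\rm out}$ or attitude preview $h>h_{\rm att}$. Choose $\Omega_1\in(\Omega_\star,\Omega)$ and $H<h$ so that $\beta=\Omega_1H$ satisfies

$$
\beta>\pi\quad\text{(output case)},\qquad
\frac\pi2+\arcsin\frac{\Omega_\star}{\Omega_1}<\beta<\pi\quad\text{(attitude case)}. \tag{11}
$$

The inner loop works in cycles. In each cycle it reproduces the reference impulse and adds a correction with a requested component along a direction $p$. If the reference thrust is strong enough, a small perturbation of it supplies the correction. If it is weak, the gimbal turns toward $p$ and fires, while remaining close enough to return within time $H$.

### A. Inner-loop Design

The thrust direction is built from a *guide* $c(t)\in\mathbb S^2$ of speed at most $\Omega_1$. The guide alternates between excursions and pursuit.

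#### 1) Making an Excursion

The first lemma is the counterpart of the map $F$ in Theorem 2.

**Lemma 2.** In the attitude case, there are $\vartheta\in(0,\pi/2)$ and $T_{\rm e}>0$ with the following property. Let $p$ be a unit vector, let $\ell$ be a $C^1$ curve in $\mathbb S^2$ of speed at most $\Omega_\star$, and let $d(c(0),\ell(0))\le\beta$. Then $c$ can be steered, causally in $\ell$ and with speed at most $\Omega_1$, so that $d(c,\ell)\le\beta$ at all times and $c$ meets the cap

$$
\mathcal C=\{\lambda\in\mathbb S^2:\ p\cdot\lambda\ge\sin\vartheta\}
$$

by time $T_{\rm e}$.

*Proof.* Choose $\vartheta>0$ so that $r_0=\beta-\pi/2-\vartheta$ exceeds $\arcsin(\Omega_\star/\Omega_1)$. Put $v_0=\Omega_1-\Omega_\star/\sin r_0>0$. Since $\beta<\pi$, we have $\sin r\ge\sin r_0$ for $r\in[r_0,\pi/2+\vartheta]$.

The frame that turns with angular velocity $\ell\times\dot\ell$ keeps $\ell$ fixed. Once $c$ has met $\mathcal C$, hold it fixed in this frame. If $\ell$ meets $\mathcal C$ first, at a time $t'$, send $c$ at speed $\Omega_1$ along a shortest arc to the point $\ell(t')$. Because $\Omega_1>\Omega_\star$, the distance $d(c,\ell)$ does not exceed its value at $t'$ on the way.

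It suffices to force one of these two events in bounded time. Let $(r,\psi)$ and $(\theta,\phi)$ be the polar coordinates of $\ell$ and $c$ about $-p$. Until an event occurs, $r,\theta<\pi/2+\vartheta<\beta$. Use four stages.

1. Move $c$ toward $\ell$ at speed $v_0$ in the turning frame until $c=\ell$. Then initialize a scalar $s=2r$.
2. If $s<\beta$, raise $s$ to $\beta$ at rate $v_0$, keeping $\phi$ fixed and $\theta=\max\{0,s-r\}$. Here $d(c,\ell)\le\theta+r=\max\{s,r\}\le\beta$.
3. If Stage 2 was used, keep $\theta=\beta-r$ and drive the offset $\phi-\psi\in[-\pi,\pi]$ to zero at rate $v_0$. Here $d(c,\ell)\le\theta+r=\beta$.
4. Keep $\phi=\psi$ and $\theta=s-r$, and raise $s$ at rate $v_0$. Here $d(c,\ell)=|\theta-r|<\beta$.

In Stages 1 and 2, the speed is at most $\Omega_\star+v_0\le\Omega_1$. In Stages 3 and 4, $\theta+r\ge\beta$, so $\theta>0$ and $r>r_0$. The speed is then at most

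$$
\sqrt{\dot r^2+\dot\psi^2}+v_0\le\frac{\|\dot\ell\|}{\sin r}+v_0\le\Omega_1 .
$$

An event must occur before $s$ exceeds $\pi+2\vartheta$. Hence $T_{\rm e}=5\pi/v_0$ suffices. ∎

In the attitude case, an *excursion* is this motion with $\ell(t)=\lambda^\star(t+H)$. In the output case, it is motion at speed $\Omega_1$ along a shortest arc to $p$, followed by rest; there, take $\vartheta=\pi/4$ and $T_{\rm e}=\pi/\Omega_1$.

#### 2) Fitting and Pursuing Plans

Choose an integer $N$ so that $\delta=H/N$ satisfies $H+2\delta\le h$ and $8\Omega_1\delta\le\sin\vartheta$. Let $t_k=k\delta$. *Step $k$* is $[t_k,t_{k+1}]$, and its *window* is $W_k=[t_k,t_k+H+2\delta]$.

At time $t_k$, select a plan $(u^k,\lambda^k)$ on $W_k$ and let

$$
\varepsilon_k=\|u^k\lambda^k-a^\star\|_{W_k}.
$$

In the attitude case, select the supplied plan, so $\varepsilon_k=0$. In the output case, use a fixed rule to select a plan for which $\varepsilon_k$ is at most twice its infimum over all plans. Appendix A shows that a zero infimum is attained.

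Set $c(t)=\lambda^0(0)$ for $t\le0$. For $s\in W_k$, define

$$
D_k(s)=d\big(c(t_k),\lambda^k(s)\big)-\Omega_1(s-t_k).
$$

This function is nonnegative at $t_k$ and decreases at rate at least $\Omega_1-\Omega_\star$. If $D_k(t_k+H)\le0$, it has a unique zero $s_k\le t_k+H$. Let $c_k$ travel at speed $\Omega_1$ along a shortest arc from $c(t_k)$ to $\lambda^k(s_k)$, and follow $\lambda^k$ afterward. In a *pursuit step*, $c=c_k$.

Every step will be a pursuit step or part of an excursion. Consecutive excursions will be separated by at least $H$. The *shadow* of an excursion $[t_i,t_\nu]$ is $[t_i,t_\nu+H]$.

In the output case, successive plans may disagree. Call a time $s$ *$\eta$-pinned* if $d(\lambda^j(s),\lambda^k(s))\le\eta$ whenever $s\in W_j\cap W_k$.

**Lemma 3.** The guide is well defined. There is a constant $L$, independent of $\eta$, such that at every $\eta$-pinned time $s$ outside the shadows, $d(c(s),\lambda^j(s))\le L\eta$ for all $j$ with $s\in W_j$.

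*Proof.* In the attitude case, all plans coincide. An excursion ends with $D_\nu(t_\nu+H)\le0$ by Lemma 2. Each pursuit course remains available at the next step, so the guide reaches $\lambda^\star$ by $t_\nu+H$ and then follows it. Thus $c=\lambda^\star$ outside the shadows. In particular, each excursion starts with $d(c,\ell)\le\Omega_\star H<\beta$, as Lemma 2 requires.

In the output case, $D_k(s)<0$ for all $s\ge t_k+H$ in $W_k$, because $\beta>\pi$. Pursuit is therefore always defined. Put $\Lambda=(\Omega_1+\Omega_\star)/(\Omega_1-\Omega_\star)$. Since $c_k$ and $\lambda^k$ agree from $s_k$ onward,

$$
d(c_k(s),\lambda^k(s))\le(\Omega_1+\Omega_\star)\max\{s_k-s,0\}\le\Lambda\max\{D_k(s),0\}. \tag{12}
$$

Suppose that step $k$ is a pursuit step and that $s\in W_k$ is $\eta$-pinned with $s\ge t_{k+1}$. The speed bound on $c_k$ gives

$$
D_{k+1}(s)\le d(c_k(s),\lambda^{k+1}(s))\le\Lambda\max\{D_k(s),0\}+\eta. \tag{13}
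$$

Now let $s$ be as in the lemma. Let $t_\nu$ be the end of the last excursion before $s$, or zero if there was none. Let $k$ be the least index with $k\ge\nu$ and $s\in W_k$. Either $s\ge t_k+H$, or $k=0$ and $c(0)=\lambda^0(0)$. In both cases $D_k(s)\le0$. Apply (13) at most $N+2$ times, and then apply (12) on the step containing $s$. This proves the bound with $L$ depending only on $\Lambda$ and $N$. ∎

#### 3) Scheduling a Correction

Let $\zeta_j\ge0$, $j\geq-1$, be translates of one smooth function, with $\zeta_j$ supported in $[t_j,t_{j+2}]$ and $\sum_j\zeta_j=1$ on $[0,\infty)$. Take plan $-1$ to be plan $0$. Choose $\alpha_0>0$ so small that $12\alpha_0\le\sin\vartheta$ and

$$
\Omega_2:=\frac{\Omega_1+\alpha_0\big(2\Omega_1+3\sup|\dot\zeta_0|\big)}{1-3\alpha_0}<\Omega. \tag{14}
$$

Put $K=16/\alpha_0$ and $N_{\rm e}=\lceil T_{\rm e}/\delta\rceil+1$. Divide time into *cycles* of length $T=(N_{\rm e}+N+2)\delta$.

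At the start of each cycle, the inner loop receives a request $q\in\mathbb R^3$. Number the steps of that cycle from zero. Put $p=q/\|q\|$, with $p$ arbitrary if $q=0$, and put $\rho=2\|q\|/\alpha_0$. Call an index $j\ge0$ *heavy* if

$$
m_j:=\Big\|\int\zeta_ja^\star\Big\|\ge K^j\rho. \tag{15}
$$

At time $t_k$, this can be tested for all $j\le k+N$. The threshold grows geometrically so that the first heavy index has enough thrust to make up for all the earlier ones.

Let $\nu$ be the least $k\ge1$ for which one of the following holds:

- **(a)** one of the indices $0,\dots,k+N$ is heavy;
- **(b)** $k\ge2$ and the guide has met $\mathcal C$ during $[t_1,t_k]$.

Steps $1,\dots,\nu-1$ form an excursion, and all other steps are pursuit steps. There is no excursion if $\nu=1$. The choice of $T_{\rm e}$ ensures $\nu\le N_{\rm e}$.

If (a) holds at $\nu$, let $J$ be the first heavy index and use a *tilt* of size

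$$
\alpha=\alpha_0K^J\rho/m_J\in[0,\alpha_0],
$$

with $\alpha=0$ if $\rho=0$. In this case set $u_{\rm p}\equiv0$.

Otherwise, let $J=\nu+N$ and $\alpha=0$, and use the *pulse*

$$
u_{\rm p}=\frac{2\alpha_0K^J\rho}{\delta\sin\vartheta}\ \text{ on step }\nu,\qquad u_{\rm p}=0\ \text{ elsewhere}.
$$

In both cases the indices below $J$ are not heavy, and $J=\nu+N$ whenever there is an excursion. The tilt is known by time $t_J$ and the pulse by time $t_\nu$. The shadow, the pulse, and the support of $\zeta_J$ all lie in the cycle.

#### 4) Constructing the Inputs

Choose a smooth cutoff $\chi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[\alpha_0,\infty)$, and satisfies $|s\chi'(s)|\le\alpha_0$. Such a cutoff exists because $\int_0^1ds/s$ diverges. Then fix $\eta\in(0,1)$ so small that $\chi=1$ on $[0,(L+\Omega_1)\eta]$. In particular, $\Omega_1\eta\le\alpha_0$.

Define

$$
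\tilde c(t)=\frac1\eta\int_{t-\eta}^tc,\qquad
\chi_j=\chi(\|\lambda^j-\tilde c\|),\qquad
\bar u=\sum_j\zeta_ju^j,
$$

$$
y=\tilde c+\sum_j\zeta_j\chi_j(\lambda^j-\tilde c)+\alpha\zeta_Jp. \tag{16}
$$

The middle term moves the smoothed guide onto a plan whenever it is already close to that plan. Prescribe

$$
\lambda=\frac y{\|y\|},\qquad u_1=(\bar u+u_{\rm p})\|y\|,\qquad u_2=R^{\mathsf T}(\lambda\times\ddot\lambda). \tag{17}
$$

Call the initial gimbal state *aligned* if $\lambda(0)=\lambda^0(0)$ and $R(0)\omega(0)=\lambda^0(0)\times\dot\lambda^0(0)$. Near $t=0$ we have $y=\lambda^0+\alpha\zeta_Jp$, and $\zeta_J$ is flat at zero. From an aligned state, $u_2$ therefore produces the direction in (17), with $R\omega=\lambda\times\dot\lambda$. Appendix B treats other initial states.

For a given cycle, let $\varepsilon$ be the largest $\varepsilon_k$ among the windows that meet it.

**Lemma 4.** The direction in (17) satisfies $\|\dot\lambda\|\le\Omega_2$ and $\|\ddot\lambda\|\le C$. There is $C_0\ge1$ such that, in every cycle, the impulse error $E(t)=\int_{t_0}^t(a-a^\star)$ satisfies

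$$
\|E(t)\|\le C_0(\|q\|+\varepsilon),\qquad
p\cdot E(t_0+T)\ge\|q\|-C_0\varepsilon. \tag{18}
$$

*Proof.* The average $\tilde c$ satisfies $\|\tilde c-c\|\le\Omega_1\eta$, $\|\dot{\tilde c}\|\le\Omega_1$, and $\|\ddot{\tilde c}\|\le2\Omega_1/\eta$. Hence $\|y-c\|\le3\alpha_0$.

Differentiate (16). The terms with no derivative on $\zeta_j$ or $\chi_j$ form a convex combination of $\dot{\tilde c}$ and the $\dot\lambda^j$, so their sum has norm at most $\Omega_1$. Derivatives of the $\zeta_j$ contribute at most $3\alpha_0\sup|\dot\zeta_0|$. Derivatives of the $\chi_j$ contribute at most $2\Omega_1\alpha_0$. Thus $\|\dot\lambda\|\le\|\dot y\|/\|y\|\le\Omega_2$. Every factor in (16) has uniformly bounded second derivative, so $\|\ddot\lambda\|\le C$.

For (18), put $\bar\lambda=\sum_j\zeta_j\lambda^j$ and decompose

$$
a-a^\star=\underbrace{(\bar u\bar\lambda-a^\star)}_{A_1}
+\underbrace{\bar u\sum_j\zeta_j(1-\chi_j)(\tilde c-\lambda^j)}_{A_2}
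+\underbrace{\alpha\zeta_J\bar u\,p+u_{\rm p}y}_{A_3}.
$$

Any two plans whose windows meet the cycle differ by at most $2\varepsilon$ in impulse norm on their overlap. Lemma 1 applies to each such pair.

*The blending error $A_1$.* On step $k$,

$$
A_1=\sum_j\zeta_j(u^j\lambda^j-a^\star)-\zeta_{k-1}\zeta_k(u^k-u^{k-1})(\lambda^k-\lambda^{k-1}).
$$

By (6) and (7), the impulse norm of $A_1$ over the cycle is at most $C\varepsilon$.

The same inequalities give $|\int\zeta_j(\bar u-u^j)|\le C\varepsilon$. On the support of $\zeta_j$, the direction $\lambda^j$ turns through less than one radian. Hence $\|\int\zeta_ju^j\lambda^j\|$ lies between $\frac12\int\zeta_ju^j$ and $\int\zeta_ju^j$. It follows that

$$
m_j-C\varepsilon\le\int\zeta_j\bar u\le2m_j+C\varepsilon,\qquad 0\le j\le J. \tag{19}
$$

*The pointing error $A_2$.* We have $\|A_2\|\le2\bar u$. By Lemma 3 and the choice of $\eta$, $A_2$ vanishes at pinned times outside the shadow.

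At an unpinned time $s\in W_j$, some plan $k$ has $d(\lambda^j(s),\lambda^k(s))>\eta/2$. The first bound in (6) shows that the integral of $u^j$ over such times is at most $C\varepsilon/(1-\cos(\eta/2))$. Only boundedly many pairs of windows meet the cycle. Thus the unpinned times contribute at most $C\varepsilon$ to $\int\|A_2\|$.

If there is an excursion, its shadow is $[t_1,t_J]$, where $\zeta_0+\dots+\zeta_{J-1}=1$. None of these indices is heavy. By (15) and (19), in all cases,

$$
\int\|A_2\|\le4\sum_{j=0}^{J-1}K^j\rho+C\varepsilon\le8K^{J-1}\rho+C\varepsilon=\tfrac12\alpha_0K^J\rho+C\varepsilon. \tag{20}
$$

*The correction $A_3$.* For a tilt, (19) gives

$$
p\cdot\int A_3\ge\alpha_0K^J\rho-C\varepsilon,\qquad\int\|A_3\|\le C(K^J\rho+\varepsilon). \tag{21}
$$

For a pulse, the guide met $\mathcal C$ during step $\nu-1$. On step $\nu$, therefore,

$$
p\cdot y\ge\sin\vartheta-2\Omega_1\delta-3\alpha_0\ge\tfrac12\sin\vartheta,
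$$

and (21) again holds.

Since $J\le N_{\rm e}+N$, these estimates give the first bound in (18). They also give

$$
p\cdot E(t_0+T)\ge\tfrac12\alpha_0K^J\rho-C\varepsilon\ge\|q\|-C\varepsilon. \qquad∎
$$

### B. Long-term Behavior of the Composite System

The feedback $\kappa$ cannot be previewed, so it is passed to the inner loop through the requests. Starting at the beginning $t_{\rm s}$ of a cycle, define

$$
z(t)=\int_{t_{\rm s}}^t(a-a^\star-\kappa),\qquad \gamma=\frac1{2C_0^2}. \tag{22}
$$

At the start of each cycle, request $q=-\gamma z$.

**Theorem 3.** Suppose that output preview $h>h_{\rm out}$ or attitude preview $h>h_{\rm att}$ is available. There are $B_0,M,T_0>0$, depending only on $\Omega,\Omega_\star,M_\star,h$, with the following property. If Assumption 1 holds with $B\le B_0$, then the controller satisfies (3) and $\|u_2\|\le M$. There are $C,\sigma>0$ such that, for every reference $x^\star$, every flyable reference $\bar x$, and all $t\ge t_{\rm s}$,

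$$
\|e(t)\|\le C\exp(-\sigma(t-t_{\rm s}))\|e(t_{\rm s})\|+C\sup\|w\|+C\sup\|\bar x-x^\star\|, \tag{23}
$$

$$
\limsup_{t\to\infty}\|e\|\le C\limsup_{t\to\infty}\|w\|+C\limsup_{t\to\infty}\|\bar x-x^\star\|. \tag{24}
$$

Here $t_{\rm s}=0$ for an aligned initial gimbal state and $t_{\rm s}=T_0$ otherwise. With attitude preview, $x^\star$ is flyable by definition. For flyable $x^\star$, the choice $\bar x=x^\star$ removes the last terms.

*Proof.* The input bounds follow from Lemma 4 and Appendix B.

Let $z_i$ be the value of $z$ at the start of cycle $i$, and let $E$ be the impulse error at its end. By (18) and the choice of $\gamma$,

$$
\begin{aligned}
\|z_i+E\|^2&\le(1-2\gamma+2C_0^2\gamma^2)\|z_i\|^2+2C_0\varepsilon\|z_i\|+2C_0^2\varepsilon^2\\
&\le\big((1-\gamma/2)\|z_i\|+2C_0\varepsilon\big)^2 .
\end{aligned}
$$

Consequently, with the supremum taken over the cycle,

$$
\|z_{i+1}\|\le(1-\gamma/2)\|z_i\|+2C_0\varepsilon+T\sup\|\kappa\|.
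$$

Within the cycle, $\|z(t)\|\le2\|z_i\|+C_0\varepsilon+T\sup\|\kappa\|$, where the supremum now runs only up to $t$.

Regard $\varepsilon$ as a function of time that is constant on each cycle. Decrease $\sigma$ until $\exp(\sigma T)(1-\gamma/2)\le1-\gamma/4$. Summing the geometric series gives

$$
[z]_t\le\Gamma\big(T[\kappa]_t+[\varepsilon]_t\big), \tag{25}
$$

where $\Gamma$ depends only on $C_0$. Set $B_0=1/(2\Gamma T)$. All signals are finite on bounded intervals, because the thrust in a cycle is fixed by the request and the reference. Substituting the second bound of (5) into (25) and absorbing $\frac12[z]_t$ bounds $[z]_t$. The first bound of (5) then yields

$$
\|e(t)\|\le C\big(E_0(t)+[w]_t+[\varepsilon]_t\big). \tag{26}
$$

A plan that flies $\bar x$ is a candidate on every window. Applying (8) to $\bar x$ gives $\varepsilon_k\le C\sup_{W_k}\|\bar x-x^\star\|$. Therefore

$$
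\varepsilon(t)\le C\sup_{s\geq0,\ |s-t|\le T+h}\|\bar x(s)-x^\star(s)\|.
$$

Both (23) and (24) now follow from (26). ∎

**Remark 2.** Every undisturbed trajectory of a vehicle with limits $\Omega_\star$ and $M_\star$ is flyable. Thus (24) compares the controller, reference by reference, with every controller of that slower vehicle. The competitor may know the entire future, and $\Omega_\star$ may be any fixed rate below $\Omega$.

**Remark 3.** Lemma 4 is invariant under a change of time scale that preserves impulses. Replacing $(\Omega,\Omega_\star,M_\star,h)$ by $(s\Omega,s\Omega_\star,s^2M_\star,h/s)$ leaves $C_0$ unchanged and divides $T$ by $s$. It therefore multiplies $B_0$ by $s$. Every baseline controller satisfying Assumption 1 is admissible once the gimbal is fast enough.

## IV. Application to Multirotor UAVs

For a rigid multirotor with inertia matrix $\mathsf J$, the torque $\omega\times\mathsf J\omega+\mathsf Ju_2$ puts the standard model in the form (2), (4), with $u_1$ the thrust per unit mass. For this system the bandwidth condition can be met at every turn rate.

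Take $\kappa=-k^2e_{\mathrm x}-2ke_{\mathrm v}$ with $k>0$, where $e=(e_{\mathrm x},e_{\mathrm v})$ and $w=(w_{\mathrm x},w_{\mathrm v})$. The variable $\xi=(ke_{\mathrm x},\,e_{\mathrm v}-z)$ satisfies

$$
\dot\xi=kA\xi+k(z,-2z)+(kw_{\mathrm x},w_{\mathrm v}),\qquad
A=\begin{bmatrix}0&I\\-I&-2I\end{bmatrix}.
$$

There is an absolute constant $C_A$ with $\|\exp(At)\|\le C_A\exp(-t/2)$. With $\sigma=k/4$, variation of constants gives

$$
\|\xi(t)\|\le C\big(E_0(t)+[w]_t\big)+4\sqrt5\,C_A[z]_t .
$$

Since $\|\kappa\|\le k(\sqrt5\|\xi\|+2\|z\|)$, Assumption 1 holds with $B=(20C_A+2)k$. This is at most $B_0$ for small $k$. Theorems 1–3 now give the main result.

**Corollary 1.** For the multirotor, let $0<\Omega_\star<\Omega$. Let $h_{\rm c}=h_{\rm out}$ for output preview and $h_{\rm c}=h_{\rm att}$ for attitude preview.

1. If $h>h_{\rm c}$, then for every $M_\star$ there is a controller with bounded torque that satisfies (3), (23), and (24). In particular, it gives exponential ISS from time $t_{\rm s}$, uniformly over flyable references.
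2. If $h<h_{\rm c}$ and $M_\star$ is large enough, then no controller satisfies $\limsup\|e\|\le\mu(\sup\|w\|)$ for all flyable references and bounded disturbances, for any class $\mathcal K$ function $\mu$. With output preview, this holds for every $M_\star>0$.

For example, let $\Omega=10$ rad/s and $\Omega_\star=5$ rad/s. The critical preview is about $314$ ms for a position reference and $209$ ms when the attitude is supplied. As $\Omega_\star$ ranges from zero to $\Omega$, $h_{\rm att}$ ranges from the time of a quarter turn to that of a half turn.

**Remark 4.** On a flyable reference, every fitted plan is exact, so $\bar u=\|a^\star\|$. Hence $u_1\le(1+3\alpha_0)\|a^\star\|+C\|q\|$. Bounded reference thrust and bounded disturbances thus produce bounded thrust.

**Remark 5.** The arcsine is specific to three dimensions. For the planar version of (4), with the pivoted actuator of [2], the output threshold is unchanged and the attitude threshold is $\frac{\pi}{2\Omega}(1+\Omega_\star/\Omega)$. Only two steps change. In Theorem 2, use the signed angle $\theta$ from $-p$ and $F(\theta)=-\varrho\arcsin(\sin\theta)$. In Lemma 2, after Stage 1, move away from $-p$ at full speed. The guide then reaches $\mathcal C$ with $d(c,\ell)\le(1+\Omega_\star/\Omega_1)(\pi/2+\vartheta)$ along the way.

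## V. Conclusions

For a rate-limited multirotor, the preview decides whether tracking through free fall can be exact and robust. Below the thresholds (1), a nonzero error bound is unavoidable even on flyable references. Above them, exponential ISS is attainable. With output preview, the error on all other references is controlled by their distance to the flyable ones.

The case of equality in (1) is not decided here. The constants in the construction are very conservative, and the torque bound is an outcome of the design rather than a prescribed limit. Disturbances act only on the outer loop, and the state is measured exactly. The thresholds under a prescribed torque limit, and robustness to gimbal disturbances, remain open.

## Appendix A. Exact Plans

Suppose that plans $(u_i,\lambda_i)$ on a window $W$ satisfy $\|u_i\lambda_i-a^\star\|_W\to0$. By the Arzelà–Ascoli theorem, a subsequence of the underlying slow motions converges in $C^1$ to a slow motion, with direction $\lambda$. By (7), both $u_i-\lambda_i\cdot a^\star$ and $\lambda_i\times a^\star$ tend to zero in impulse norm. On every subinterval, therefore, $\int\lambda\cdot a^\star\ge0$ and $\int\lambda\times a^\star=0$. Thus $a^\star=\|a^\star\|\lambda$ almost everywhere, and the zero infimum is attained.

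## Appendix B. The Initial Slew

From a gimbal state that is not aligned, keep the thrust at zero and run the guide and (16) with $q=0$. Let $\lambda^{\rm d}=y/\|y\|$ and $\varpi=\lambda^{\rm d}\times\dot\lambda^{\rm d}$. By Lemma 4, $\|\varpi\|\le\Omega_2<\Omega$ and $\dot\varpi$ is bounded.

For $t\in[0,1]$, prescribe the inertial angular velocity $(1-t)R(0)\omega(0)+t\varpi(t)$. This respects (3) by convexity. The gimbal is then at rest in the frame that turns with $\varpi$, where $\lambda^{\rm d}$ is constant. In that frame, perform a rest-to-rest rotation onto $\lambda^{\rm d}$ at rate at most $\Omega-\Omega_2$. Its duration and angular acceleration are uniformly bounded. Follow $\lambda^{\rm d}$ until a fixed multiple $T_0$ of $T$ that exceeds the longest possible slew time. From $t_{\rm s}=T_0$ onward, apply (17) and (22).
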